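\documentclass{article}
\usepackage{a4}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\ub}{\overline{u}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}

\title{Convergence and optimality estimates for adaptive finite elements
in elliptic optimal control \\ with variable energy regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the finite element scheme of Langer, L\"oscher, Steinbach and
Yang for the distributed control of the Poisson equation, in which the
energy regularization is weighted by the square of the local mesh size.
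Their main theorem bounds the $L^2$ distance between the computed state and
the target on a given mesh. We bound this distance on adaptively generated
bisection meshes in terms of the best mesh of comparable size. With their
indicator and their maximum marking, the adaptive loop converges for every
$L^2$ target. For the quantitative results we supplement the marking by a
bulk criterion with a sufficiently small parameter. If the target is nonzero
and piecewise constant on Lipschitz subdomains, the loop is then instance
optimal with respect to the best piecewise linear $L^2$ approximation. With
$N$ elements, its error is of exact order $N^{-1/(2n-2)}$ in dimension
$n\ge2$. It decays exponentially for $n=1$, where no supplement is needed.
If a local gradient term is added to the indicator, then, for $n\ge2$ and
every target of positive Sobolev regularity, the error is at most a multiple
of the smallest value of the known a priori bound over all bisection meshes
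with $cN/\log N$ new elements. The main tool is a non-concentration property
of the discrete adjoint states on nested meshes.
\end{abstract}

\noindent
\textbf{MSC:} 49J20, 49M25, 65N12, 65N15, 65N30, 65N50

\section{Introduction}

In tracking type optimal control, both the regularization and the
discretization limit how closely a computed state can follow the target.
For the Poisson equation with energy regularization, the first effect was
quantified in \cite{NS}. On quasi-uniform meshes the two effects are
balanced by the regularization parameter $\varrho=h^2$, see \cite{LSY}, and
\cite{LLSY2} for an abstract account. When the target has jumps, one wants
to reduce the mesh size and the regularization locally. Such a method was
introduced by Langer, L\"oscher, Steinbach and Yang \cite{LLSY}. A different
approach, based on a posteriori estimates, is due to Power and Pryer
\cite{PP}.

Let $\Omega\subset\mathbb{R}^n$, $n\ge1$, be a bounded polytopal Lipschitz
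domain. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm
and the inner product of $L^2(\Omega)$. Given a target $\ub\in L^2(\Omega)$,
$\ub\ne0$, the model problem of \cite{LLSY} is to minimize
\[
  \mathcal{J}(u,z)=\frac12\,\|u-\ub\|^2
  +\frac12\,\langle A_{1/\varrho}^{-1}z,z\rangle_\Omega
  \quad\text{subject to}\quad -\Delta u=z,\quad u\in H^1_0(\Omega).
\]
Here $z\in H^{-1}(\Omega)$, $\langle\cdot,\cdot\rangle_\Omega$ is the
duality pairing, and
$A_{1/\varrho}=-\operatorname{div}(\varrho^{-1}\nabla\,\cdot\,)$ acts on
$H^1_0(\Omega)$. For a simplicial mesh $\T$, let $h=h_\T$ be the function
with value $h_\tau=|\tau|^{1/n}$ on $\tau\in\T$, and let
$V_\T\subset H^1_0(\Omega)$ be the space of continuous piecewise linear
functions. With $\varrho=h^2$, the discrete state $u_\T\in V_\T$ and the
discrete adjoint state $p_\T\in V_\T$ are the unique solution of
\begin{align}
  \langle h^{-2}\nabla p_\T,\nabla q\rangle+\langle\nabla u_\T,\nabla q\rangle
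  &=0 &&\text{for all } q\in V_\T, \label{primal}\\
  \langle u_\T,v\rangle-\langle\nabla p_\T,\nabla v\rangle
  &=\langle\ub,v\rangle &&\text{for all } v\in V_\T. \label{adjoint}
\end{align}
The function $u_\T$ is denoted by $\widetilde u_{\varrho h}$ in \cite{LLSY}.
The main result of that paper is the estimate
\begin{equation}\label{known}
  \|u_\T-\ub\|^2\le c\sum_{\tau\in\T}h_\tau^2\,\|\nabla\ub\|^2_{L^2(\tau)}
  \qquad\text{for }\ub\in H^1_0(\Omega),
\end{equation}
together with its interpolated version for
$\ub\in H^s_0(\Omega):=[L^2(\Omega),H^1_0(\Omega)]_s$.

The authors of \cite{LLSY} also propose an adaptive loop, which applies
maximum marking to the indicators $\|u_\T-\ub\|_{L^2(\tau)}$. For the
characteristic functions of a square and of a cube they observe the orders
$N^{-1/2}$ and $N^{-1/4}$ in the number $N$ of elements, and they report
exponential convergence for an interval. They explain these observations by
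a heuristic count of elements. The estimate \eqref{known} does not say
whether the loop finds good meshes, or even whether it converges, and we are
not aware of a later proof.

We prove the following. Items (ii)--(iv) concern refinement by bisection.
\begin{itemize}
\item[(i)] On every shape regular, locally quasi-uniform mesh, and for every
  $L^2$ target, \eqref{known} extends to a two-sided estimate for
  $\|u_\T-\ub\|+\|h\nabla u_\T\|$. If $\ub$ takes finitely many values,
  $u_\T$ is a quasi-best $L^2$ approximation (Theorem~\ref{thm:fixed}).
\item[(ii)] The loop with the indicator and the marking of \cite{LLSY}
  converges for every $L^2$ target (Theorem~\ref{thm:conv}).
\item[(iii)] Enlarge the marked set, when necessary, until it carries a
  fixed and sufficiently small fraction of the error. If $\ub$ is piecewise
  constant on Lipschitz subdomains, the meshes $\T_k$ of the loop satisfy
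  \[
    \|u_{\T_k}-\ub\|\le C\min\Big\{\|v-\ub\|:\ v\in V_\T,\
    \#\T-\#\T_0\le\frac{\#\T_k-\#\T_0}{C}\Big\},
  \]
  where $\T$ runs over the bisection meshes. This gives the orders observed
  in \cite{LLSY}. For $n=1$ no enlargement is needed
  (Theorem~\ref{thm:jumps}).
\item[(iv)] If, in addition, $h_\tau\|\nabla u_\T\|_{L^2(\tau)}$ is included
  in the indicator, we can treat all $\ub\in H^s_0(\Omega)$, $0<s\le1$, for
  $n\ge2$. The right hand side of \eqref{known}, or of its interpolated
  version, may then be replaced by its minimum over all bisection meshes
  whose number of new elements is smaller by a logarithmic factor. For
  piecewise polynomial targets a constant factor suffices
  (Theorems~\ref{thm:main} and~\ref{thm:classes}).
\end{itemize}
For $n\ge2$ we do not know whether the enlargement of the marked set can be
omitted in (iii) and (iv).

For Galerkin approximations of a fixed problem, adaptivity is well
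understood. We refer to \cite{MSV} for plain convergence, to
\cite{Doerfler,BDD,Stevenson07,CFPP,DS} for bulk marking, and to
\cite{DKS,Li} for maximum marking. For indefinite problems, energy
minimization is replaced by the quasi-orthogonality of
\cite{Feischl,Gantumur,FN}. These results do not cover
\eqref{primal}--\eqref{adjoint}, since every refinement changes the bilinear
form, and the coefficient $h^{-2}$ has unbounded contrast. Moreover,
eliminating $p_\T$ gives a nonlocal operator. The indicator may therefore be
large at places where the target is already resolved, and we have to show
that the loop does not keep refining there. This is the purpose of
Lemma~\ref{lem:key}, the main new step of this paper.

Section~\ref{sec:scheme} describes the meshes and the adaptive loop.
Section~\ref{sec:reg} studies a regularization error which serves as our
benchmark. Section~\ref{sec:fe} contains the finite element estimates, first
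on one mesh and then on nested meshes. The results on the adaptive loop
follow in Section~\ref{sec:adaptive}, and Section~\ref{sec:concl} lists open
questions.

\section{The adaptive scheme with variable energy regularization}
\label{sec:scheme}

Let $\mathbb{T}$ be the family of conforming meshes generated from an initial
mesh $\T_0$ by a bisection routine \texttt{refine}. Elements are closed
simplices. We use three properties.
\begin{itemize}
\item[(M1)] The elements are uniformly shape regular, and touching elements
  of a mesh have uniformly comparable sizes.
\item[(M2)] All elements belong to one binary forest $\F$ with roots $\T_0$.
  Each child has half the volume of its parent.
\item[(M3)] $\texttt{refine}(\T,\M)$ bisects at least the elements of
  $\M\subset\T$. If $\T_{j+1}=\texttt{refine}(\T_j,\M_j)$ for $j\ge0$, then
  $\#\T_k-\#\T_0\le c\sum_{j<k}\#\M_j$.
\end{itemize}
For $n\ge2$ these hold for newest vertex (Maubach) bisection with a suitable
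initialization, which exists for every conforming $\T_0$, see
\cite{BDD,Stevenson08} and \cite[Theorems 7 and 8]{DGS}. For $n=1$ they hold
for the bisection with bounded mesh ratio of \cite{AFFKP}. By (M2), the
simplices of $\F$ containing a given point form, for almost every point, a
single chain along which $h_\tau$ decreases by the factor $2^{-1/n}$. Unless
stated otherwise, $c$ denotes positive constants that depend only on
$\Omega$ and $\mathbb{T}$.

For $\A\subset\T$, let $\|\cdot\|_\A$ be the $L^2$ norm on the union of the
elements of $\A$. Let $\Nb(\A)$ be the set of elements of $\T$ which touch an
element of $\A$, and let $\Nb^r$ be the $r$-fold iterate. We set
\[
  e=u_\T-\ub,\quad g=h^{-1}\nabla p_\T,\quad
  \eta(\A)=\|e\|_\A,\quad
  \mu(\A)^2=\|e\|_\A^2+\|h\nabla u_\T\|_\A^2 .
\]
The argument is omitted if $\A=\T$. Quantities that belong to a mesh $\T_k$
carry the index $k$.

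\medskip\noindent
\textbf{Adaptive loop.} Choose an indicator $\zeta\in\{\eta,\mu\}$ and
parameters $\theta\in(0,1)$, $\beta\in[0,1)$. For $k=0,1,\ldots$:
\begin{enumerate}
\item Solve \eqref{primal}--\eqref{adjoint} on $\T_k$.
\item Set $\M_k=\{\tau\in\T_k:\zeta_k(\tau)>
  \theta\max_{\tau'\in\T_k}\zeta_k(\tau')\}$.
\item As long as $\zeta_k(\M_k)^2<\beta\,\zeta_k^2$, add to $\M_k$ an
  unmarked element with largest indicator.
\item Set $\T_{k+1}=\texttt{refine}(\T_k,\M_k)$.
\end{enumerate}
The choice $\zeta=\eta$, $\beta=0$ gives the loop of \cite{LLSY}. Step 3
enforces D\"orfler's bulk criterion \cite{Doerfler}. If it adds an element,
the resulting set has minimal cardinality among all sets that satisfy this
criterion. Note that $e=0$ would imply $p_\T=0$, then $u_\T=0$, and so
$\ub=0$. Hence $\M_k$ always contains an element with maximal indicator.

In the proofs we use the operator $\Pi:L^2(\Omega)\to V_\T$ of
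\cite[Section 6]{EG}. It projects onto affine functions on each element,
averages at the interior vertices, and assigns zero to the boundary
vertices. For $v\in L^2(\Omega)$, $w\in H^1_0(\Omega)$ and $\tau\in\T$,
\begin{equation}\label{Pi}
  \|\Pi v\|_\tau\le c\,\|v\|_{\Nb(\tau)},\qquad
  \|w-\Pi w\|_\tau+\|h\nabla\Pi w\|_\tau\le c\,\|h\nabla w\|_{\Nb(\tau)} .
\end{equation}
Moreover, $\Pi w=w$ on $\tau$ if $w$ is affine on each element of
$\Nb(\tau)$. From \eqref{Pi} and the inverse inequality
$\|h\nabla v\|_\tau\le c\|v\|_\tau$, $v\in V_\T$, we get
\begin{equation}\label{osc}
  \osc(\A)^2:=\|\ub-\Pi\ub\|_\A^2+\|h\nabla\Pi\ub\|_\A^2
  \le c\,\Big(\|\ub-w\|^2_{\Nb(\A)}+\|h\nabla w\|^2_{\Nb(\A)}\Big)
\end{equation}
for all $\A\subset\T$ and all $w\in H^1_0(\Omega)$.

\section{Regularization error estimates}
\label{sec:reg}

For $0<\lambda\le1$ we consider the $K$-functional
\begin{equation}\label{E}
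  E(\T,\lambda)^2=\min_{w\in H^1_0(\Omega)}
  \Big(\|\ub-w\|^2+\lambda^2\|h_\T\nabla w\|^2\Big),\qquad E(\T)=E(\T,1).
\end{equation}
It is positive, and it does not increase under refinement. The choice
$w=\ub$ shows that $E(\T)^2$ is at most the sum in \eqref{known}. Likewise,
$E(\T)$ is bounded by the interpolation norms of $\ub$ between $\|\cdot\|$
and $\|h\nabla\cdot\|$. Our benchmark is
\[
  \sigma(N)=\min\{E(\T):\T\in\mathbb{T},\ \#\T-\#\T_0\le N\},\qquad N\ge0 .
\]
Since $h$ is bounded, interpolation gives
\begin{equation}\label{Hs}
  E(\T,\lambda)\le c\,\lambda^s\,\|\ub\|_{H^s_0(\Omega)},\qquad 0\le s\le1 .
\end{equation}
For $n\ge2$ there is also the lower bound
\begin{equation}\label{lowerE}
  \|\ub\|_{L^1(\Omega)}\le c\,(\#\T)^{1/n}E(\T).
\end{equation}
Indeed, $\|w\|_{L^1(\Omega)}\le c\|\nabla w\|_{L^1(\Omega)}\le
c\|h^{-1}\|\,\|h\nabla w\|$ for $w\in H^1_0(\Omega)$, and H\"older's
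inequality gives
$\|h^{-1}\|^2=\sum_\tau|\tau|^{1-2/n}\le|\Omega|^{1-2/n}(\#\T)^{2/n}$.

For each vertex $\nu$ of $\T$, including those on $\partial\Omega$, let
$\varphi_\nu$ be the hat function, $\omega_\nu$ its support, and
$h_\nu=|\omega_\nu|^{1/n}$. The following is the usual partition of unity
estimate, cf.\ \cite{MB}.

\begin{lemma}\label{lem:pu}
For each vertex $\nu$, let $v_\nu\in H^1(\omega_\nu)$ satisfy
$\varphi_\nu v_\nu\in H^1_0(\Omega)$. Then, for $0<\lambda\le1$,
\[
  E(\T,\lambda)^2\le c\sum_\nu\Big(\|\ub-v_\nu\|^2_{\omega_\nu}
  +\lambda^2\|h\nabla v_\nu\|^2_{\omega_\nu}\Big).
\]
\end{lemma}

\begin{proof}
Take $w=\sum_\nu\varphi_\nu v_\nu$. Since $\sum_\nu\varphi_\nu=1$, we have
\[
  w-\ub=\sum_\nu\varphi_\nu(v_\nu-\ub),\qquad
  \nabla w=\sum_\nu\big[\varphi_\nu\nabla v_\nu+(v_\nu-\ub)\nabla\varphi_\nu\big].
\]
On each element only $n+1$ terms contribute, and $h|\nabla\varphi_\nu|\le c$.
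\end{proof}

We call $\ub$ \emph{piecewise polynomial} if there are finitely many disjoint
Lipschitz domains $D_i\subset\Omega$ whose closures cover $\overline\Omega$,
and on each of which $\ub$ is a polynomial. If these polynomials are
constants, we call $\ub$ \emph{piecewise constant}. The $D_i$ need not be
related to the meshes. We set $\Gamma=\bigcup_i\partial D_i$, which contains
$\partial\Omega$. In the next two lemmas, $c$ may also depend on $\ub$.

\begin{lemma}\label{lem:sat}
If $\ub$ is piecewise polynomial, then
$E(\T,\lambda)\le c\sqrt\lambda\,E(\T)$ for all $\T\in\mathbb{T}$ and
$0<\lambda\le1$.
\end{lemma}

\begin{proof}
Let $\omega_\nu^+$ be the union of the elements touching $\omega_\nu$, and set
\[
  \gamma_\nu=(\Pi\ub)(\nu),\qquad b_\nu=\|\ub-\gamma_\nu\|_{\omega_\nu^+}.
\]
Every point of $\omega_\nu^+$ is joined to $\nu$ by two segments, each lying
in one element of $\omega_\nu^+$. Hence
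$\|\Pi\ub-\gamma_\nu\|_{\omega_\nu^+}\le c\|h\nabla\Pi\ub\|_{\omega_\nu^+}$,
and \eqref{osc} gives
\begin{equation}\label{bsum}
  \sum_\nu b_\nu^2\le c\,\osc(\T)^2\le c\,E(\T)^2 .
\end{equation}
The sum of the hat functions of all vertices in $\omega_\nu$ equals one on
$\omega_\nu$ and vanishes outside $\omega_\nu^+$. As $\Omega$ is a Lipschitz
domain, its Lipschitz constant is at most $c/h_\nu$. Thus
$B(x,h_\nu/c)\cap\Omega\subset\omega_\nu^+$ for $x\in\omega_\nu$, and the
cone condition for $D_i$ yields
\begin{equation}\label{density}
  |D_i\cap\omega_\nu^+|\ge h_\nu^n/c
  \qquad\text{if }\overline{D_i}\cap\omega_\nu\ne\emptyset .
\end{equation}
For polynomials of bounded degree, the $L^2$ norm on a ball is bounded by a
multiple of the $L^2$ norm on any subset that fills a fixed fraction of the
ball. This follows from the Remez inequality \cite{BG}. With
\eqref{density} and inverse inequalities we obtain
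\[
  |\ub-\gamma_\nu|+h_\nu|\nabla\ub|\le c\,h_\nu^{-n/2}\,b_\nu
  \qquad\text{on }\omega_\nu\setminus\Gamma .
\]
Now define
\[
  v_\nu=\gamma_\nu+(\ub-\gamma_\nu)
  \min\Big\{1,\frac{\dist(\cdot,\Gamma)}{\lambda h_\nu}\Big\}.
\]
This function is Lipschitz continuous and equals $\gamma_\nu$ on $\Gamma$.
Since $\gamma_\nu=0$ at boundary vertices, we have
$\varphi_\nu v_\nu\in H^1_0(\Omega)$. The set $\Gamma$ is covered by finitely
many Lipschitz graphs, so the part of $\omega_\nu$ where
$\dist(\cdot,\Gamma)<\lambda h_\nu$ has measure at most $c\lambda h_\nu^n$.
Consequently,
\[
  \|\ub-v_\nu\|^2_{\omega_\nu}+\lambda^2\|h\nabla v_\nu\|^2_{\omega_\nu}
  \le c\,(\lambda+\lambda^2)\,b_\nu^2 .
\]
Lemma~\ref{lem:pu} and \eqref{bsum} complete the proof.
\end{proof}

\begin{lemma}\label{lem:rates}
\begin{itemize}
\item[(a)] If $n\ge2$ and $\ub$ is piecewise polynomial, then
  $\sigma(N)\le c\,(1+N)^{-1/(2n-2)}$.
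\item[(b)] If $n=1$ and $\ub$ is piecewise constant, then
  $\sigma(N)\le c\exp(-N/c)$.
\item[(c)] If $n\ge2$ and $\ub$ is piecewise constant, then
  $c\,E(\T)\ge(\#\T)^{-1/(2n-2)}$ for all $\T\in\mathbb{T}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a), (b). Let $0<t<1$. Starting from $\T_0$, we repeatedly refine all
elements that meet $\Gamma$ and have $h_\tau>t$. In case (a) we also refine
all elements with $h_\tau>\sqrt t$. The forest contains at most $ca^{-n}$
simplices with $a<h_\tau\le2a$, and at most $ca^{1-n}$ of them meet $\Gamma$.
So the process stops, and by (M3) the final mesh satisfies
\[
  \#\T-\#\T_0\le c\,(t^{1-n}+t^{-n/2})\le c\,t^{1-n}
  \qquad\text{or}\qquad \#\T-\#\T_0\le c\,(1+|\log t|)
\]
in the cases (a) and (b), respectively. Apply Lemma~\ref{lem:pu} with
$v_\nu=0$ if $\omega_\nu$ meets $\Gamma$, and $v_\nu=\ub$ otherwise. The
patches of the first kind lie within distance $ct$ of $\Gamma$. On the others,
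$h^2|\nabla\ub|^2\le ct$. Hence $E(\T)^2\le ct$, which proves both bounds.

(c). Fix a nonzero value of $\ub$, and let $G$ be the union of the closures
of those $D_i$ on which it is taken. Let $\tau\in\T$ contain a point
$x\in\partial G$. If $x\in\partial\Omega$, let $\nu$ be a boundary vertex of
$\tau$, so that $\gamma_\nu=0$. Otherwise $x$ lies in the closures of two
subdomains with different values, and we let $\nu$ be any vertex of $\tau$.
In both cases \eqref{density} gives $h_\tau^n\le c\,b_\nu^2$. The projections
of these elements onto a fixed hyperplane cover the projection of $G$, which
has positive measure. By H\"older's inequality and \eqref{bsum},
\[
  \frac1c\le\sum_{\tau\cap\partial G\ne\emptyset}h_\tau^{n-1}
  \le(\#\T)^{1/n}\Big(\sum_{\tau\cap\partial G\ne\emptyset}h_\tau^n\Big)^{(n-1)/n}
  \le c\,(\#\T)^{1/n}E(\T)^{(2n-2)/n}. \qedhere
\]
\end{proof}

\section{Finite element error estimates}
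\label{sec:fe}

\subsection{Estimates on a single mesh}

In this subsection only (M1) is used.

\begin{theorem}\label{thm:fixed}
For every $\ub\in L^2(\Omega)$,
\begin{equation}\label{twosided}
  E(\T)\le\mu\le c\,E(\T),\qquad \|g\|\le c\,E(\T).
\end{equation}
If $\ub$ takes at most $J$ values, on arbitrary measurable sets, then
\begin{equation}\label{localeq}
  \eta(\tau)\le\mu(\tau)\le cJ\,\eta(\tau)\qquad\text{for all }\tau\in\T,
\end{equation}
and
\begin{equation}\label{cea}
  \|u_\T-\ub\|\le c\,E(\T)\le cJ\min_{v\in V_\T}\|v-\ub\| .
\end{equation}
\end{theorem}

\begin{proof}
Let $v\in V_\T$. Testing \eqref{adjoint} with $u_\T-v$ and \eqref{primal}
with $p_\T$ gives
$\langle e,u_\T-v\rangle=-\|g\|^2-\langle\nabla p_\T,\nabla v\rangle$, that is,
\begin{equation}\label{identity}
  \|e\|^2+\|g\|^2=\langle e,v-\ub\rangle-\langle\nabla p_\T,\nabla v\rangle
  \qquad\text{for all }v\in V_\T .
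\end{equation}
For $v=\Pi\ub$, the Cauchy--Schwarz inequality and \eqref{osc} give
$\|e\|^2+\|g\|^2\le\osc(\T)^2\le cE(\T)^2$. For $d=u_\T-\Pi\ub\in V_\T$ and
$\A\subset\T$, the triangle and inverse inequalities then show
\begin{equation}\label{d}
  \|d\|\le c\,E(\T),\qquad \mu(\A)\le c\,\|d\|_\A+\osc(\A).
\end{equation}
This proves the upper bounds in \eqref{twosided}. The lower bound follows by
taking $w=u_\T$ in \eqref{E}.

Now let $\ub$ take at most $J$ values, and let $v$ be affine on $\tau$ with
$\nabla v\ne0$. For each value $a$, the set $\{|v-a|\le t|\nabla v|\}$ is a
slab of width $2t$. It meets $\tau$ in a set of measure at most
$c\,t\,h_\tau^{n-1}$. For $t=h_\tau/(2cJ)$ these slabs cover at most half of
$\tau$, and on the rest $|v-\ub|\ge t|\nabla v|$. Therefore
\[
  \|h\nabla v\|_\tau\le cJ\,\|v-\ub\|_\tau\qquad\text{for all }v\in V_\T .
\]
Taking $v=u_\T$ gives \eqref{localeq}, and taking $w=v$ in \eqref{E} gives
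\eqref{cea}.
\end{proof}

The upper bound in \eqref{twosided} contains \eqref{known} and its
interpolated version. The next lemma is a local version of it. It shows that
the nonlocal part of the error is controlled by $g$.

\begin{lemma}\label{lem:local}
For $\A\subset\T$ and every integer $r\ge1$,
\[
  \mu(\A)\le c\,\Big(r^{-1/2}E(\T)+\|g\|_{\Nb^r(\A)}+\osc(\Nb^r(\A))\Big),
\]
where $c$ does not depend on $r$.
\end{lemma}

\begin{proof}
Let $d=u_\T-\Pi\ub$ and $\A^i=\Nb^i(\A)$. By \eqref{d} there is an
$i\in\{0,\ldots,r-1\}$ with
$\|d\|^2_{\A^{i+1}\setminus\A^i}\le cE(\T)^2/r$. Let $v\in V_\T$ agree with
$d$ at the vertices of $\A^i$ and vanish at all other vertices. Then $v=d$ on
$\A^i$, $v=0$ outside $\A^{i+1}$, and $\|v\|_\tau\le c\|d\|_\tau$ for all
$\tau$. Hence
\[
  \|d\|^2_{\A^{i+1}}\le\langle d,v\rangle+c\,E(\T)^2/r .
\]
By \eqref{adjoint} and the inverse inequality,
\[
  \langle d,v\rangle=\langle g,h\nabla v\rangle+\langle\ub-\Pi\ub,v\rangle
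  \le c\,\big(\|g\|_{\A^r}+\osc(\A^r)\big)\,\|d\|_{\A^{i+1}} .
\]
Young's inequality and \eqref{d} give the assertion.
\end{proof}

\subsection{Estimates on nested meshes}

Let $(\T_i)_{i\ge k}$ be any sequence in $\mathbb{T}$ such that $\T_{i+1}$
refines $\T_i$, and write $E_i=E(\T_i)$. A family of sets $\G_i\subset\T_i$
has \emph{multiplicity at most $P$} if every simplex of $\F$ is a member of
at most $P$ of these sets. The regions covered by the $\G_i$ may still
overlap arbitrarily often.

\begin{lemma}\label{lem:mult}
Let $r\ge1$. The family $\Nb_i^r(\T_i\setminus\T_{i+1})$, $i\ge k$, has
multiplicity at most $P_r$, where $P_r$ depends only on $r$ and $\mathbb{T}$.
Moreover,
\begin{equation}\label{union}
  \Nb_j^r(\T_j\setminus\T_l)\subset\bigcup_{i=j}^{l-1}
  \Nb_i^r(\T_i\setminus\T_{i+1})\qquad\text{for }k\le j<l .
\end{equation}
\end{lemma}

\begin{proof}
If $\tau\in\Nb_i^r(\T_i\setminus\T_{i+1})$, then (M1) provides a
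$\tau'\in\T_i\setminus\T_{i+1}$ with $c_r^{-1}\le h_{\tau'}/h_\tau\le c_r$
and $\dist(\tau,\tau')\le c_rh_\tau$. Different indices $i$ give different
simplices $\tau'$. Almost every point lies in a bounded number of simplices
of $\F$ of this range of sizes. Comparing volumes thus bounds the number of
possible $\tau'$ in terms of $r$.

An element $\tau$ of the left hand side of \eqref{union} is linked to
$\T_j\setminus\T_l$ by a chain of at most $r+1$ touching elements of $\T_j$.
Let $i<l$ be the first step in which a member of this chain is bisected. The
whole chain belongs to $\T_i$, so $\tau\in\Nb_i^r(\T_i\setminus\T_{i+1})$.
\end{proof}

We now show that $g_i$ cannot keep concentrating on new elements. The proof
compares means over dyadic blocks of indices. A related comparison is used
in \cite{FN} to prove quasi-orthogonality in a fixed Hilbert space. Here the
norm grows with the index, and this growth locates the refined region.

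\begin{lemma}\label{lem:key}
For $\varepsilon>0$ and $P\ge1$ there is a number $K(\varepsilon,P)$,
independent of the target and of the sequence of meshes, with the following
property. If $(\G_i)_{i\ge k}$ has multiplicity at most $P$, then
\begin{equation}\label{bad}
  \|g_i\|_{\G_i}>\varepsilon E_k
\end{equation}
holds for at most $K(\varepsilon,P)$ indices $i\ge k$.
\end{lemma}

\begin{proof}
We scale $\ub$ so that $E_k=1$. Set
$\xi_i=(e_i,g_i)\in L^2(\Omega)^{1+n}$ and $a_i=\|\xi_i\|^2$. By
\eqref{twosided}, $a_i\le c_1$ and $\mu_i\le c_1$ for all $i\ge k$.

\emph{Step 1: increasing weights.} Let $\chi_i$ be the characteristic
function of the region covered by $\G_i\cup\Nb_i^2(\T_i\setminus\T_{i+1})$,
and define
\[
  W_l=h_l^{-2}+\sum_{i=k}^{l-1}h_i^{-2}\chi_i .
\]
These weights are nondecreasing in $l$. At almost every point, each simplex
in the chain of that point contributes at most $P+P_2$ terms to the sum.
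Summing a geometric series gives
\begin{equation}\label{W1}
  h_l^{-2}\le W_l\le cP\,h_l^{-2}.
\end{equation}
For $j<l$, the inclusion \eqref{union} gives
\begin{equation}\label{W2}
  W_l-W_j\ge h_j^{-2}\qquad\text{on }
  \mathcal{B}_{jl}:=\G_j\cup\Nb_j^2(\T_j\setminus\T_l).
\end{equation}

\emph{Step 2: choice of a block.} Let $D\ge P$ be an integer, and suppose
that \eqref{bad} holds for more than $(c_1D+1)2^D$ indices. Then there is a
set $I_0$ of $2^D$ such indices with
\begin{equation}\label{flat}
  |a_i-a_{i'}|\le1/D\qquad\text{for all }i,i'\in I_0 .
\end{equation}
We split $I_0$ into its lower and upper half, and repeat this $D$ times in
total. For a block $I$ of this dyadic decomposition, let $p_I$, $e_I$ and
$a_I$ be the arithmetic means of $p_i$, $e_i$ and $a_i$ over $i\in I$. Set
\[
  \Phi(I)=\int_\Omega W_{\min I}\,|\nabla p_I|^2\,dx .
\]
Let $I$ have the lower half $I'$ and the upper half $I''$, and put
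$j=\min I'$, $l=\min I''$. By the parallelogram identity,
\begin{align*}
  \Delta(I)&:=\frac{\Phi(I')+\Phi(I'')}2-\Phi(I)\\
  &\phantom{:}=\frac14\int_\Omega W_j\,|\nabla(p_{I'}-p_{I''})|^2\,dx
  +\frac12\int_\Omega(W_l-W_j)\,|\nabla p_{I''}|^2\,dx .
\end{align*}
Average $\Delta(I)$ over the blocks of one generation, and sum over the $D$
generations. The sum telescopes to the mean of $\Phi(\{i\})$, $i\in I_0$,
minus $\Phi(I_0)$. By \eqref{W1} it is at most $cP$. We can therefore fix a
block $I$ with $\Delta(I)\le cP/D$. For $q=p_{I'}$, the bounds \eqref{W1}
and \eqref{W2} yield
\begin{equation}\label{qsmall}
  \|h_j^{-1}\nabla q\|_{\mathcal{B}_{jl}}
  \le\|h_j^{-1}\nabla(p_{I'}-p_{I''})\|
  +\|h_j^{-1}\nabla p_{I''}\|_{\mathcal{B}_{jl}}
  \le c\,(P/D)^{1/2}.
\end{equation}

\emph{Step 3: $q$ is almost a test function on $\T_j$.} Since
$q\in V_{\T_l}$, it is affine on every element of $\T_j\cap\T_l$. Hence
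$q-\Pi_jq$ vanishes outside $\Nb_j(\T_j\setminus\T_l)$, and \eqref{Pi} gives
\[
  \|h_j^{-1}\nabla(q-\Pi_jq)\|\le c\,\|h_j^{-1}\nabla q\|_{\mathcal{B}_{jl}} .
\]
Consider $R=\langle g_j+h_j\nabla u_j,\,h_j^{-1}\nabla q\rangle$. By
\eqref{primal} on $\T_j$, we may replace $q$ by $q-\Pi_jq$ in this
expression. Thus $|R|\le c\,(P/D)^{1/2}$.

\emph{Step 4: comparison with $\xi_j$.} For $i\in I'$ we have
$u_j\in V_{\T_i}$. The identity \eqref{identity} on $\T_i$ with $v=u_j$ reads
\[
  a_i=\langle e_i,e_j\rangle-\langle\nabla p_i,\nabla u_j\rangle .
\]
Let $y=(e_{I'},h_j^{-1}\nabla q)$. Averaging over $I'$ gives
$a_{I'}=\langle\xi_j,y\rangle-R$. By convexity and $h_j^{-1}\le h_i^{-1}$ we
also have $\|y\|^2\le a_{I'}$. With \eqref{flat} it follows that
\[
  \|\xi_j-y\|^2=a_j-2(a_{I'}+R)+\|y\|^2\le a_j-a_{I'}+2|R|\le c\,(P/D)^{1/2}.
\]
Together with \eqref{qsmall}, this shows
\[
  \|g_j\|_{\G_j}\le\|\xi_j-y\|+\|h_j^{-1}\nabla q\|_{\mathcal{B}_{jl}}
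  \le c\,(P/D)^{1/4}.
\]
If $D=D(\varepsilon,P)$ is large enough, this contradicts \eqref{bad} for the
index $j$. So $K=(c_1D+1)2^D$ has the required property.
\end{proof}

\begin{lemma}\label{lem:steps}
For every $\varepsilon>0$ there is an integer $m$, independent of the target
and of the sequence of meshes, with the following property. For every
integer $L\ge1$ there is an index $i$ with $k\le i<k+mL$ and
\[
  \mu_i(\T_i\setminus\T_{i+1})\le\varepsilon E_k+c\,E(\T_k,2^{-L}).
\]
The constant $c$ does not depend on $\varepsilon$.
\end{lemma}

\begin{proof}
For $r\ge1$ let $\G_i=\Nb_i^r(\T_i\setminus\T_{i+1})$. We split $\G_i$ into
the set $\G_i'$ of elements on which $h_i/h_k\le2^{-L}$, and the remainder
$\G_i''$. By (M1) for $\T_i$ and $\T_k$, the ratio $h_i/h_k$ changes by at
most a fixed factor between touching elements of $\T_i$. Using the minimizer
of $E(\T_k,2^{-L})$ in \eqref{osc}, we thus get
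\[
  \osc_i(\G_i')\le c\,E(\T_k,2^{-L}).
\]
Next let $w$ be the minimizer of $E_k$. By \eqref{osc} and $h_i\le h_k$,
\[
  \osc_i(\G_i'')^2\le c\,\Big(\|\ub-w\|^2_{\Nb_i(\G_i'')}
  +\|h_k\nabla w\|^2_{\Nb_i(\G_i'')}\Big).
\]
On $\Nb_i(\G_i'')$ we have $2^{-L}/c\le h_i/h_k\le1$. Almost every point lies
in at most $cL$ simplices of $\F$ of such a size. By Lemma~\ref{lem:mult},
each of them belongs to at most $P_{r+1}$ of the sets $\Nb_i(\G_i'')$. Hence
\[
  \sum_{i\ge k}\osc_i(\G_i'')^2\le c\,P_{r+1}L\,E_k^2 .
\]
So $\osc_i(\G_i'')>r^{-1/2}E_k$ for at most $c\,rP_{r+1}L$ indices. By
Lemma~\ref{lem:key}, $\|g_i\|_{\G_i}>r^{-1/2}E_k$ for at most
$K(r^{-1/2},P_r)$ indices. If $m>c\,rP_{r+1}+K(r^{-1/2},P_r)$, some index $i$
with $k\le i<k+mL$ is of neither kind. For this index,
Lemma~\ref{lem:local} gives
\[
  \mu_i(\T_i\setminus\T_{i+1})\le c\,\big(r^{-1/2}E_k+E(\T_k,2^{-L})\big)
\]
with $c$ independent of $r$. It remains to choose $r$ with
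$cr^{-1/2}\le\varepsilon$.
\end{proof}

\section{Convergence and optimality of the adaptive scheme}
\label{sec:adaptive}

From now on, $\T_k$ denotes the meshes of the adaptive loop, and
$N_k=\#\T_k-\#\T_0$.

\subsection{Convergence}

The first result includes the loop of \cite{LLSY}. As in \cite{MSV}, we treat
small and large elements separately.

\begin{theorem}\label{thm:conv}
For every $\ub\in L^2(\Omega)$, both indicators, and all $\theta\in(0,1)$,
$\beta\in[0,1)$, we have $\|u_k-\ub\|\to0$ as $k\to\infty$.
\end{theorem}

\begin{proof}
Let $\mathcal{S}_k(t)=\{\tau\in\T_k:h_\tau\le t\}$. We claim that
$\sup_k\|g_k\|_{\mathcal{S}_k(t)}\to0$ as $t\to0$. Otherwise there is an
$\varepsilon>0$ for which we can recursively choose $t_\ell$ and $k_\ell$ with
\[
  \|g_{k_\ell}\|_{\mathcal{S}_{k_\ell}(t_\ell)}>\varepsilon E_0,\qquad
  0<t_{\ell+1}<\min h_{k_\ell}.
\]
The sets $\mathcal{S}_{k_\ell}(t_\ell)$ are nonempty. Hence the $k_\ell$
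increase strictly, and no simplex belongs to two of these sets. Completed by
empty sets, they form a family of multiplicity one. This contradicts
Lemma~\ref{lem:key}.

By \eqref{osc}, $\osc_k(\mathcal{S}_k(t))\le c(\|\ub-w\|+t\|\nabla w\|)$ for
all $w\in H^1_0(\Omega)$. By density, this quantity also tends to zero as
$t\to0$, uniformly in $k$. Moreover,
$\Nb_k^r(\mathcal{S}_k(t))\subset\mathcal{S}_k(c^rt)$. Letting first $t\to0$
and then $r\to\infty$ in Lemma~\ref{lem:local}, we find
\[
  \psi(t):=\sup_k\mu_k(\mathcal{S}_k(t))\to0\qquad\text{as }t\to0 .
\]
Only a finite number $Z(t)$ of simplices of $\F$ have $h_\tau>t$, and each of
them is marked at most once. For large $k$ we therefore have
$\M_k\subset\mathcal{S}_k(t)$. Since $\M_k$ contains an element with maximal
indicator, and $\eta\le\zeta\le\mu$, this implies
$\max_\tau\eta_k(\tau)\le\psi(t)$. As $t$ is arbitrary,
$\max_\tau\eta_k(\tau)\to0$. Finally,
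\[
  \eta_k^2\le Z(t)\max_\tau\eta_k(\tau)^2+\psi(t)^2,
\]
so $\limsup_k\eta_k\le\psi(t)$ for every $t>0$.
\end{proof}

\subsection{Comparison with the best meshes}

We now assume that
\begin{equation}\label{A}
  \zeta=\mu,\qquad\text{or}\qquad
  \zeta=\eta\ \text{ and $\ub$ takes at most $J$ values}.
\end{equation}
In the first case we put $J=1$. By \eqref{localeq},
$\zeta(\tau)\le\mu(\tau)\le cJ\zeta(\tau)$ in both cases. The following is
our main theorem. The integer $L$ in it counts how often the regularization
length has to be halved in order to reduce $E$ by a fixed factor.

\begin{theorem}\label{thm:main}
Assume \eqref{A}. There is a $\beta_0\in(0,1)$, depending only on $\Omega$,
$\mathbb{T}$ and $J$, such that for $0<\beta\le\beta_0$ and $0<\theta<1$
there are constants $\kappa,C>0$, depending only on $\Omega$, $\mathbb{T}$,
$J$, $\beta$ and $\theta$, with the following property. Let
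$\ub\in L^2(\Omega)$ and $k\ge1$, and let $L\ge1$ be an integer with
\begin{equation}\label{L}
  E(\T_j,2^{-L})\le\kappa\,E(\T_j)\qquad\text{for }j=0,\ldots,k-1 .
\end{equation}
Then
\begin{equation}\label{main}
  \|u_k-\ub\|\le\mu_k\le C\,\sigma\Big(\frac{N_k}{CL}\Big).
\end{equation}
\end{theorem}

\noindent
Such an $L$ exists for every $\ub$ and $k$, because $H^1_0(\Omega)$ is dense
in $L^2(\Omega)$.

\begin{proof}
\emph{Step 1: localization.} Let $\T^*\in\mathbb{T}$, and let $\F^*$ be the
set of proper ancestors of its elements. Then $\#\F^*=\#\T^*-\#\T_0$, and
$h_j\le h_{\T^*}$ on every $\tau\in\T_j\setminus\F^*$. For $j<l$ put
\[
  \mathcal{C}_{jl}=\F^*\cap\Nb_j(\T_j\setminus\T_l).
\]
We apply Lemma~\ref{lem:pu} on $\T_j$. Consider the elements of $\T_j$ at a
vertex $\nu$. If none of them lies in $\F^*$, let $v_\nu$ be the minimizer of
$E(\T^*)$. Otherwise, if all of them lie in $\T_l$, let $v_\nu$ be the
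minimizer of $E_l$. In the remaining case one of them lies in
$\mathcal{C}_{jl}$, so all of them lie in $\Nb_j(\mathcal{C}_{jl})$, and we
take $v_\nu=u_j$. This gives
\begin{equation}\label{glue}
  E_j\le c_2\,\Big(\mu_j(\Nb_j(\mathcal{C}_{jl}))+E(\T^*)+E_l\Big)
\end{equation}
with a constant $c_2\ge1$. We set $\delta=1/(4c_2)$.

\emph{Step 2: reduction.} Since $\M_i\subset\T_i\setminus\T_{i+1}$, the bulk
criterion and \eqref{twosided} give
\[
  E_i\le\mu_i\le cJ\beta^{-1/2}\,\mu_i(\T_i\setminus\T_{i+1})
  \qquad\text{for all }i .
\]
For $j<k$ we apply Lemma~\ref{lem:steps} to the sequence $(\T_i)_{i\ge j}$.
By \eqref{L} and the monotonicity of $E_i$, we obtain
$E_{j+mL}\le cJ\beta^{-1/2}(\varepsilon+c\kappa)E_j$. We fix $\varepsilon$,
and with it $m$, and $\kappa$ so small that
\begin{equation}\label{reduction}
  E_{j+mL}\le\delta E_j\qquad\text{for }j<k .
\end{equation}

\emph{Step 3: the number of marked elements.} Suppose that
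$E(\T^*)\le\delta E_k$. For $j<k$ write
$\mathcal{C}_j=\mathcal{C}_{j,j+mL}$ and $\A_j=\Nb_j(\mathcal{C}_j)$. By
\eqref{glue} and \eqref{reduction}, $E_j\le2c_2\,\mu_j(\A_j)$. With
\eqref{twosided} this gives
\begin{equation}\label{bulk}
  \zeta_j(\A_j)^2\ge\beta_0\,\zeta_j^2
\end{equation}
for some $\beta_0\in(0,1)$ that depends only on $\Omega$, $\mathbb{T}$ and
$J$. This defines $\beta_0$.

If step 3 of the loop adds an element, then $\#\M_j\le\#\A_j$, by minimality
and $\beta\le\beta_0$. Otherwise all marked indicators exceed
$\theta\max_\tau\zeta_j(\tau)$, and \eqref{bulk} yields
\[
  \#\M_j\,\theta^2\max_\tau\zeta_j(\tau)^2\le\zeta_j^2
  \le\beta_0^{-1}\,\#\A_j\,\max_\tau\zeta_j(\tau)^2 .
\]
In both cases $\#\M_j\le c\,(\theta^2\beta_0)^{-1}\#\mathcal{C}_j$.

\emph{Step 4: summation.} By Lemma~\ref{lem:mult}, each simplex of $\F^*$
belongs to at most $mLP_1$ of the sets $\mathcal{C}_j$. Hence (M3) gives
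\[
  N_k\le c\sum_{j<k}\#\M_j\le C_1L\,(\#\T^*-\#\T_0),\qquad
  C_1=\frac{c\,mP_1}{\theta^2\beta_0}.
\]
Since $N_k>0$, every mesh with $\#\T^*-\#\T_0\le N_k/(2C_1L)$ must therefore
satisfy $E(\T^*)>\delta E_k$. Together with $\mu_k\le cE_k$, this proves
\eqref{main}.
\end{proof}

The results of Section~\ref{sec:reg} allow us to bound $L$. In the following
two theorems, the constants may also depend on the target, but not on $k$.

\begin{theorem}\label{thm:classes}
Assume \eqref{A}, $0<\beta\le\beta_0$ and $0<\theta<1$.
\begin{itemize}
\item[(a)] If $n\ge2$ and $\ub\in H^s_0(\Omega)$ for some $s\in(0,1]$, then
  \[
    \|u_k-\ub\|\le C\,\sigma\Big(\frac{N_k}{C\log(2+N_k)}\Big).
  \]
  The target enters $C$ only through $J$, $s$ and
  $\|\ub\|_{H^s_0(\Omega)}/\|\ub\|_{L^1(\Omega)}$.
\item[(b)] If $n\ge1$ and $\ub$ is piecewise polynomial, then
  \[
    \|u_k-\ub\|\le C\,\sigma(N_k/C)\qquad\text{and}\qquad
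    \|u_k-\ub\|\le C\exp(-k/C).
  \]
  For $n\ge2$, in particular, $\|u_k-\ub\|\le C\,(\#\T_k)^{-1/(2n-2)}$.
\end{itemize}
\end{theorem}

\begin{proof}
For $k=0$ the estimates follow from Theorem~\ref{thm:fixed}, so let $k\ge1$.

(a). By \eqref{Hs} and \eqref{lowerE}, we have for $j<k$
\[
  \frac{E(\T_j,2^{-L})}{E(\T_j)}\le c\,2^{-sL}\,(\#\T_k)^{1/n}\,
  \frac{\|\ub\|_{H^s_0(\Omega)}}{\|\ub\|_{L^1(\Omega)}} .
\]
So \eqref{L} holds with some $L\le C\log(2+N_k)$.

(b). By Lemma~\ref{lem:sat}, \eqref{L} holds with one $L$ for all $k$. The
first two estimates follow from \eqref{main} and \eqref{reduction}. The last
one follows from Lemma~\ref{lem:rates}(a).
\end{proof}

For $\ub\in H^1_0(\Omega)$, $n\ge2$ and $\zeta=\mu$, part (a) improves
\eqref{known} on the adaptive meshes to
\[
  \|u_k-\ub\|^2\le C\min\Big\{\sum_{\tau\in\T}h_\tau^2\,
  \|\nabla\ub\|^2_{L^2(\tau)}:\ \T\in\mathbb{T},\
  \#\T-\#\T_0\le\frac{N_k}{C\log(2+N_k)}\Big\}.
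\]
Like \eqref{known}, this is a first order bound, see \eqref{lowerE}. We make
no claim about the second order that smooth targets allow on uniform meshes.

\subsection{Discontinuous targets}

For piecewise constant targets, which include all test examples of
\cite{LLSY}, the original indicator suffices, and the benchmark is the best
approximation error itself.

\begin{theorem}\label{thm:jumps}
Let $\ub\ne0$ be piecewise constant on finitely many Lipschitz subdomains.
Let $\zeta=\eta$, $0<\theta<1$ and $0<\beta\le\beta_0$. For $n=1$, the value
$\beta=0$ is also allowed. Then
\begin{equation}\label{instance}
  \|u_k-\ub\|\le C\min\big\{\|v-\ub\|:\ v\in V_\T,\ \T\in\mathbb{T},\
  \#\T-\#\T_0\le N_k/C\big\}.
\end{equation}
For $n\ge2$,
\begin{equation}\label{order}
  C^{-1}(\#\T_k)^{-1/(2n-2)}\le\|u_k-\ub\|\le C\,(\#\T_k)^{-1/(2n-2)},
\end{equation}
and for $n=1$ we have $\|u_k-\ub\|\le C\exp(-\#\T_k/C)$.
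\end{theorem}

\begin{proof}
Let $\beta>0$. Then \eqref{instance} follows from
Theorem~\ref{thm:classes}(b) and \eqref{cea}. The upper bounds for the order
follow from Theorem~\ref{thm:classes}(b) and Lemma~\ref{lem:rates}(b). The
lower bound follows from $E_k\le\mu_k\le cJ\eta_k$ and
Lemma~\ref{lem:rates}(c).

Now let $n=1$ and $\beta=0$. The set $\Gamma$ is finite. Apply
Lemma~\ref{lem:pu} with $v_\nu=u_k$ if $\omega_\nu$ meets $\Gamma$, and
$v_\nu=\ub$ otherwise. This gives $E_k\le c\,\mu_k(\A)$ for a set $\A$ of at
most $c\,\#\Gamma$ elements. By Theorem~\ref{thm:fixed},
$\max_\tau\eta_k(\tau)^2\ge\beta_1\eta_k^2$ with $\beta_1>0$ independent of
$k$. The loop with $\beta=0$ therefore produces the same meshes as the loop
with $\beta=\min\{\beta_0,\beta_1\}$.
\end{proof}

For $n=2$ and $n=3$, \eqref{order} gives the orders $N^{-1/2}$ and $N^{-1/4}$
observed in \cite{LLSY}. By \eqref{instance}, no other choice of the
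regularization function or of the bisection mesh can do better for these
targets, except in the constants.

\section{Conclusion and outlook}
\label{sec:concl}

We have extended the error estimate of \cite{LLSY} from a bound on a given
mesh to a comparison with the best bisection meshes. The original marking
gives convergence for all $L^2$ targets. With a small bulk criterion added,
the loop is instance optimal for piecewise constant targets. With the
indicator $\mu$, it attains the benchmark $\sigma$ for piecewise polynomial
targets, and up to a logarithm for all targets in $H^s_0(\Omega)$, $s>0$,
when $n\ge2$.

Three questions remain open. The first is whether pure maximum marking gives
the optimal order for $n\ge2$. Theorem~\ref{thm:jumps} covers every run in
which the marked elements carry some fixed fraction of the error, but we
cannot show that this always happens. The second is whether the logarithm in
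Theorem~\ref{thm:classes}(a) is needed. The third is whether the indicator
$\eta$ gives optimal rates for general targets, for which it is no longer
equivalent to $\mu$.

\end{document}
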